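# Sublogarithmic Overhead for Interactive Coding over Arbitrary Networks of Broadcast Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fully utilized protocols on networks of broadcast links that may intersect in any pattern, where every received bit is flipped independently with constant probability. For general networks with at most $n$ parties and $n$ links, the best known round overhead has been the $O(\log n)$ given by the scheme of Rajagopalan and Schulman (STOC 1994). Smaller overheads were known for particular topologies.

We show that logarithmic overhead is never necessary for long protocols. On every such network, any protocol of $R$ rounds can be simulated with high probability in $O(R\log n/\sqrt{\log^* n}+\log n)$ rounds. If any two links share at most one party, as in point-to-point networks, $n$ may be taken to be the number of parties. For point-to-point networks of girth above $\log\log n$, including all trees, we obtain overhead $O(\log n/\log\log n)$, which matches the known lower bound for the star. Our schemes assume that the topology is known and do not bound local computation.

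## I. Introduction

Shannon [1] showed that a long message can be protected from random noise at a constant cost per bit, and Schulman [2] showed the same for a conversation between two parties. With more parties the cost depends on the network. Rajagopalan and Schulman [3] simulated any fully utilized protocol on a graph of maximal degree $d$ with a factor $O(\log(d+1))$ more rounds. In terms of the number $n$ of parties, this *overhead* is $O(\log n)$.

Later work improved the bound one topology at a time. Cliques, and regular graphs of polynomial degree and constant mixing time, admit constant overhead [4]. Braverman, Efremenko, Gelles and Haeupler [5] proved that the overhead of the star is $\Theta(\log n/\log\log n)$. On a single broadcast link, exchanging one bit per party takes $\Theta(\log\log n)$ rounds [6], [7]. Mukherjee and Gelles [8] considered many broadcast links that meet at one central party. They combined cooperation inside large links with the look-ahead method of [5] for small links, and obtained overhead $o(\log n)$ in each of four regimes of the parameters.

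These results leave open whether *some* network requires overhead $\Omega(\log n)$. In neighbouring models the answer is yes. A logarithmic loss is unavoidable in radio networks with collisions [9], and in total communication when parties need not speak in every round [10]. We show that in the model of [3], [5], [8] the answer is no.

### A. Problem statement

*1) Communication model.* A network consists of a set of parties and a family of *links*. Each link is a set of at least two parties. A bit sent on a link is heard by all its other members. A network is *point-to-point* if its links are the edges of a simple graph. All parties know the network.

*2) Fully utilized protocols.* In every round, each party sends one bit on each link that contains it. This bit is a function of the party's input and of the bits it heard in earlier rounds. Any randomness of the protocol is regarded as part of the inputs.

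*3) Noise model.* Each received bit is flipped with a fixed probability $\epsilon<1/2$, independently over senders, links, receivers and rounds. There is no feedback. A simulation of a noiseless protocol $\pi$ is itself a fully utilized protocol. It *succeeds* if every party outputs all the bits it sends and hears in the noiseless run of $\pi$.

### B. Our results

**Theorem 1.** *Fix $\epsilon<1/2$, and consider any network with at most $n$ parties and at most $n$ links. Every fully utilized protocol of $R$ rounds has a deterministic simulation over the noisy network with*
$$O\!\left(R\,\frac{\log n}{\sqrt{\log^* n}}+\log n\right)$$
*rounds. On every input it fails with probability $n^{-\Omega(1+R/\sqrt{\log^* n})}$.*

The additive term is needed already for one round on a star.

**Corollary 2.** *The same bounds hold for every network of $n$ parties in which any two links share at most one party, and in particular for every point-to-point network.*

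*Proof.* Such a network has at most $n^2$ links. Apply Theorem 1 with $n^2$ in place of $n$. ∎

To our knowledge, this is the first asymptotic improvement on the $O(\log n)$ bound of [3] for bit flips that holds on all graphs. When there are no short cycles, the gain is much larger.

**Theorem 3.** *Fix $\epsilon<1/2$. On every point-to-point network with $n$ parties and girth greater than $\log\log n$, any fully utilized protocol of $R$ rounds can be simulated in $O(R\log n/\log\log n+\log n)$ rounds, with failure probability $n^{-\Omega(1+R/\log\log n)}$.*

By [5], the worst-case overhead of this class, and of trees, is therefore $\Theta(\log n/\log\log n)$. The worst-case overhead of general networks lies between $\Omega(\log n/\log\log n)$ and the bound of Theorem 1, and we do not close this gap. The gain in Theorem 1 is asymptotic, and for the particular networks of [8] the bounds proved there are smaller.

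### C. Techniques overview

By an outer layer of Rajagopalan–Schulman coding, it suffices to simulate a chunk of $k$ rounds in $O(\log n)$ rounds. We divide this time into $3k$ steps, in each of which a transmission fails with probability $n^{-\Theta(1/k)}$. This permits a union bound over polynomially many chains of dependent transmissions. A protocol can have $n^{\Omega(k)}$ chains, and we reduce their number in two ways.

First, a party behind a small cut sends a table of its answers to all the bits that might cross the cut. This is the look-ahead idea of [5], [8]. A general network has no centre that tells us which side of a cut should look ahead, so we define weights that make this choice.

Second, a message between nearby, well-connected parties is sent along $k$ disjoint paths. It then arrives with high probability and drops out of the union bound. We show that only polynomially many patterns of unprotected transmissions remain.

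The second step is where bit flips are difficult. A receiver does not know which of its messages were damaged, so all of them must be protected at once, with congestion and delay below $\log n$. The polylogarithmic losses of low-congestion cycle covers [11], [12] are too large for this purpose. We use closed trails that pairwise share at most one edge, inside a recursion that exponentiates a congestion parameter $O(k^2)$ times. That recursion is the source of $\sqrt{\log^* n}$.

Several ingredients adapt known ideas. Greedy removal of short cycles is used in [13], blocking sets in [14], and the forwarding of confidence levels in [15]. Our count of walks follows the method of [16], and our search for a conflict-free closed walk is in the spirit of [17].

### D. Notation and conventions

Logarithms are to base two, and $\log^* n$ is the number of logarithms needed to bring $n$ down to at most 1. We assume throughout that $n$ is sufficiently large. Implied constants depend only on $\epsilon$. Graphs may have parallel edges. A *trail* is a walk with no repeated edge. The *congestion* of a family of walks is the largest number of times that one edge is used.

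### E. Organization

Section II lists the results we quote. Section III gives the general simulation lemmas and proves Theorem 3. Section IV describes the ways in which messages are delivered. Section V proves Theorem 1, assuming a transfer theorem that is proved in Section VI. Three technical proofs are in the appendices.

## II. Some basic tools

### A. Codes

**Lemma 1** (Gilbert–Varshamov). *There is a constant $c_0$ such that, whenever $b\ge c_0a$, messages of $a$ bits have a binary code of length $b$ and distance at least $b/4$.*

Such a code is decoded correctly if fewer than $b/8$ positions are corrupted. If positions are corrupted independently with probability at most $q$, the opposite event has probability at most $2^bq^{b/8}$.

**Lemma 2** (tree codes [2]). *For every finite alphabet there is an online encoding into a finite alphabet, one symbol per symbol, with the following property. If two strings of equal length first differ at the $h$-th position from the end, their encodings differ in at least $h/2$ of the last $h$ positions.*

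### B. Combinatorial facts

**Lemma 3** (Frankl [18]). *Let $(A_i,B_i)_{i\le m}$ be pairs of disjoint sets with $|A_i|\le a$ and $|B_i|\le b$. If $A_i\cap B_j\neq\emptyset$ for all $i<j$, then $m\le\binom{a+b}{b}$.*

**Lemma 4** (Gomory–Hu [19]). *Every connected graph has a tree on the same vertex set such that, for each tree edge $xy$, the two components left by deleting that edge form a minimum $x$–$y$ cut of the graph.*

## III. Simulating a protocol in chunks

### A. The outer layer

We use the following form of the scheme of [3]. It is proved in Appendix A.

**Lemma 5.** *Let $\pi$ have $R$ rounds, let each party listen to at most $\Delta$ others, and let $T\ge2(R+1)$. There is a simulation in $T$ steps, in each of which every party sends a symbol of constant length on each of its links, with the following property. Each party has at most $(4\Delta+4)^T$ witnesses. A witness is a set of at least $T/16$ pairs (party, step) with distinct steps. The party's output is correct unless, for one of its witnesses, every listed party receives a wrong symbol in the listed step.*

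**Lemma 6.** *Let $k$ exceed a suitable constant. Suppose that every $k$-round protocol on a network can be simulated in $O(\log n)$ rounds with failure probability at most $n^{-32}$. Then every $R$-round protocol can be simulated in $O((1+R/k)\log n)$ rounds with failure probability $n^{-\Omega(1+R/k)}$.*

*Proof.* Divide the protocol of Lemma 5 into $N=\Theta(1+R/k)$ chunks of at most $k$ rounds, each with the same number of steps. Simulate the chunks in turn. Each party treats the heard bits that it outputs for a chunk as the bits it received. Wrong symbols occur only in failed chunks, so a wrong final output requires $N/16$ failed chunks. Each chunk fails with probability at most $n^{-32}$ given the past. The failure probability is thus at most $2^Nn^{-2N}\le n^{-N}$. ∎

### B. Pipelining

A *computation* is a directed acyclic graph whose nodes are placed at parties and have values in finite sets. A *copy node* has one in-neighbour and takes its value. Every other node is *local*. Its in-neighbours are at the same party, and its value is a function of theirs that is known to this party.

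**Lemma 7.** *Suppose that every path of a computation contains at most $S$ copy nodes. The computation can be run in $3S$ steps, in each of which every copy node is sent one value and one integer in $[0,3S]$ by its in-neighbour. A node ends with the correct value unless, for some path ending at it, there are at least $S$ steps in which a message to a copy node of that path is corrupted.*

*Proof.* Each node keeps a state $(a,c)$, consisting of a value and a counter. A local node applies its function to the current values of its in-neighbours and takes the least of their counters. If it has no in-neighbour, its counter is $3S$.

A copy node starts with counter 0, and in each step is sent the state of its in-neighbour. Suppose it receives $(a',c')$. If $a=a'$ or $c=0$, it adopts $a'$ and moves $c$ one unit towards $c'$, leaving $c$ unchanged if $c=c'$. Otherwise it decreases $c$ by one.

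Let $\Phi=c$ if $a$ is correct, and $\Phi=-c$ otherwise. Initially $\Phi\ge0$ everywhere. The rules give the following bounds.

- At a local node, $\Phi$ is at least the minimum over the in-neighbours.
- After an uncorrupted message, $\Phi_{\rm new}\ge\min(\Phi_{\rm old}+1,\Phi_{\rm sender})$.
- After any message, $\Phi_{\rm new}\ge\Phi_{\rm old}-1$.

By induction, after step $r$ each node is the end of a path $P$ with $\Phi\ge r-m(P)-2e(P)$. Here $m(P)$ counts the copy nodes of $P$, and $e(P)$ counts the steps so far with a corruption on $P$. If $r=3S$ and $e(P)<S$, then $\Phi>0$. ∎

### C. Proof of Theorem 3

Let $k=\lfloor\frac12\log\log n\rfloor$ and consider a $k$-round protocol. For each directed edge $(u,v)$ and round $i$, define a table $f_{u,v,i}:\{0,1\}^{i-1}\to\{0,1\}$ as follows. Given a guess for the first $i-1$ bits sent to it by $v$, party $u$ runs its part of the protocol. It obtains the round-$j$ bit of each other neighbour $x$ by applying $f_{x,u,j}$ to the bits it has sent to $x$ in this run. The table records the bit that $u$ sends to $v$ in round $i$.

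By induction on $i$, the true guess gives the true bit. Hence a party that holds all its incoming tables can compute its transcript.

Form a computation with a local node for $f_{u,v,i}$ at $u$ and a copy node for it at $v$. Apply Lemma 7 with $S=k$. In one step a directed edge carries $O(k2^k)\le\log n/k$ bits. By Lemma 1 and constant repetition, $O(\log n/k)$ rounds deliver them except on a noise event of probability $n^{-40/k}$.

A path of the computation follows a non-backtracking walk of length at most $k$. The girth exceeds $2k$, so there are at most $n^2$ such walks. The failure probability is at most $n^22^{3k}(kn^{-40/k})^k\le n^{-32}$. Lemma 6 completes the proof. ∎

## IV. Delivering messages

For the rest of the paper, $A$ is a sufficiently large constant and
$$k=\left\lfloor\tfrac1{10}\sqrt{\log^* n}\right\rfloor,\qquad t=\left\lceil\frac{\log n}{k^2}\right\rceil,\qquad q=2^{-Ak}.$$
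Thus $q^{kt}\le n^{-A}$. We call a quantity *bounded* if it is at most $2^{k^{O(1)}}$. Bounded quantities are smaller than $\log\log\log n$.

### A. Ticks and announcements

A link is *narrow* if it has at most $k$ members, and *wide* otherwise. A *channel* is a triple (sender, link, receiver). On a narrow link, each party has one *port* for every other member. On a wide link it has a single port, heard by all members.

In one *tick*, every port sends a bit. To implement a tick, each party encodes its at most $k$ bits for each link with a code of length $O(k)$ from Lemma 1, and repeats each code bit $O(A)$ times. A *slot* is a pair (channel, tick). It is *faulty* if the noise overturns at least an eighth of the majority votes on these repetitions. A tick takes $O(Ak)$ rounds. Slots are faulty independently with probability at most $q$, and a slot that is not faulty delivers its bit.

A *bad event* for a transmission is an event, determined by the faults during that transmission, outside which any message arrives correctly.

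**Lemma 8.** *Let $t'\ge(\log n)^{3/4}$. In $2t'$ ticks, every port can send $\sqrt{\log n}$ bits with the following guarantees.*

1. *On a narrow link, the bad event depends only on the channel used and has probability at most $q^{t'/16}$.*
2. *On a wide link, each listener has a bad event of probability at most $q^{kt'/64}$.*

We call the second kind of transmission an *announcement*.

*Proof.* Each port sends a codeword of length $t'$. This fails on a given channel with probability at most $2^{t'}q^{t'/8}\le q^{t'/16}$.

On a wide link we add relays, as in [6], [8]. Split the members into groups of between $k$ and $2k$ parties. In $t'$ further ticks, $k$ members of each group send an encoding of all the messages of their group, as they decoded them. A listener takes the majority of its $k$ versions of each message. These versions use disjoint slots, so the bad event has probability at most $2^k(2q^{t'/16})^{k/2}$. ∎

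### B. The graph of the network

Define a graph $G$ whose vertices are the parties and one *hub* for each wide link. Join each hub to the members of its link by *solid* edges. For each narrow link, join every pair of its members by a *fragile* edge. The *ball* $G(v,r)$ is the subgraph induced by the vertices within distance $r$ of $v$.

Two vertices of a subgraph are *equivalent* in it if they cannot be separated there by deleting fewer than $k$ fragile edges. This is an equivalence relation, and we call its parts *classes*. The ends of a solid edge are equivalent. Passing to a larger subgraph preserves equivalence.

**Lemma 9.** *Let $X$ be a class of a subgraph $G'$. Let $\mathcal T\subseteq G'$ be a rooted tree of depth at most $2k$ whose vertices in $X$ are exactly its leaves. Then $\mathcal T$ has at most $k^{2k}$ leaves.*

*Proof.* A vertex with $k$ children has $k$ edge-disjoint paths to $X$. After fewer than $k$ fragile edges are deleted, it is still joined to some member of $X$, and hence to all of them. It would therefore belong to $X$. So every vertex has fewer than $k$ children. ∎

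### C. Protected transfers

A *demand* consists of two parties $x,x'$ that are equivalent in some ball of radius $8k$, a message of bounded length from $x$ to $x'$, and an $x$–$x'$ *base path* in $G$ of length at most $2k$.

**Theorem 4.** *If the base paths of a family of demands have bounded congestion, then all the messages can be sent in $O(t)$ ticks, each with a bad event of probability $n^{-\Omega(A)}$.*

We call these transmissions *protected transfers*. Theorem 4 is proved in Section VI.

## V. Simulating one chunk

Fix a $k$-round protocol. We simulate it in $O(kt)$ ticks, that is, in $O(\log n)$ rounds, with failure probability at most $n^{-32}$. Theorem 1 then follows from Lemma 6.

A *bit* $w=(u,e,i)$ names the transmission of party $u$ on link $e$ in round $i$. Write $o(w)=u$ for its owner and $i(w)=i$ for its round. Draw an arc $w'\to w$ if $o(w)$ hears $w'$ and $i(w')<i(w)$. An *ancestor* of $w$ is a bit with a directed path to $w$, including $w$ itself.

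An arc corresponds to a fragile edge or to two solid edges. A directed path to $w$ thus corresponds to a walk in $G(o(w),2k)$. For a set $S$ of bits, let $\partial S$ be the set of bits outside $S$ that have an arc into $S$. The function $|\partial S|$ is submodular, because $|S\cup\partial S|$ is a coverage function. Put $L=k^2$.

All the sets, weights and trees defined below depend only on the network.

### A. Weights

We define weights $\omega(w)$ in order of rounds. Let $S$ be a set of bits whose owners lie in a subgraph $G'$, and put
$$\|S\|_{G'}=\sum_{X}\max\{\omega(h):h\in S,\ o(h)\in X\}.$$
The sum is over the classes of $G'$, and an empty maximum is 0. This quantity is subadditive in $S$ and does not increase when $G'$ grows. Define
$$\omega(w)=1+\min_C\ \|C\setminus\{w\}\|_{G(o(w),4k)},\tag{1}$$
where $C$ ranges over sets of ancestors of $w$ with $w\in C$ and $|\partial C|\le L$. The set of all ancestors is one such set. Let $C_w$ attain the minimum. Every other member of $C_w$ has smaller weight than $w$.

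**Lemma 10.** *Every weight is at most $n$ times a bounded quantity.*

*Proof.* Fix a bit $w_*$ and let $G_*=G(o(w_*),2k)$. Contract the classes of $G_*$. Take a Gomory–Hu tree of the contracted graph, rooted at the class of $o(w_*)$, and let $T_X$ be the set of classes in the subtree of $X$. Deleting fewer than $k$ fragile edges splits no class, so any two classes are still separated by fewer than $k$ edges after contraction. Hence fewer than $k$ edges leave each $T_X$, and all of them are fragile.

We claim that any path $X_1,X_2,\dots$ down from the root has at most $m=(2k)^{2k+1}$ nodes. In a breadth-first tree of the contracted graph, take the union of the paths from the root to the $X_j$. This union has depth at most $2k$. A node $Y$ with $c$ children in it has $c$ edge-disjoint paths to distinct $X_j$.

Let $j$ be the last index with $Y\in T_{X_j}$. Paths from $Y$ to earlier members of the sequence leave $T_{X_j}$, and paths to later members enter $T_{X_{j+1}}$. Thus $c\le2(k-1)+1$, which proves the claim. It follows that
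$$\sum_{Y\in T_X}|T_Y|\le m|T_X|.$$

We now show by induction on rounds that each ancestor $w$ of $w_*$, owned in a class $X$, satisfies $\omega(w)\le(m+1)^{i(w)}|T_X|$. Let $C$ consist of the ancestors of $w$ owned in classes of $T_X$. Every bit of $\partial C$ is sent into $T_X$ over an edge of its cut, so $|\partial C|\le k^2=L$. Since $G_*\subseteq G(o(w),4k)$,
$$\omega(w)\le1+\|C\setminus\{w\}\|_{G_*}\le1+(m+1)^{i(w)-1}\sum_{Y\in T_X}|T_Y|\le(m+1)^{i(w)}|T_X|.$$
There are at most $n$ classes, so $\omega(w_*)\le(m+1)^kn$. ∎

### B. Nested cuts and tables

Call a set of bits *admissible* for $w$ if it contains $w$ and all its other members have smaller weight than $w$. Let $S_w$ be an admissible set that minimizes $|\partial S_w|$ and, subject to that, $|S_w|$.

Since $C_w$ is admissible, $|\partial S_w|\le L$. Every member of $S_w$ has a path to $w$ inside $S_w$, because the other members could be discarded. Bits with the same owner and round have the same in-neighbours and weight, and we choose the same set $S_w\setminus\{w\}$ for all of them.

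**Lemma 11.**

1. *If $h\in S_w$, then $S_h\subseteq S_w$.*
2. *If $w$ is an ancestor of $w_*$ and $G^+=G(o(w_*),6k)$, then $\|S_w\|_{G^+}\le2(L+1)^k\omega(w)$.*

*Proof.* The set $S_h\cup S_w$ is admissible for $w$, and $S_h\cap S_w$ is admissible for $h$. By submodularity,
$$|\partial(S_h\cap S_w)|\le|\partial S_h|+|\partial S_w|-|\partial(S_h\cup S_w)|\le|\partial S_h|.$$
The minimality of $S_h$ gives part 1.

For part 2, let $Z$ be the smallest set that contains $w$ and, with each $z$, contains $S_w\cap\partial C_z$. Rounds decrease at each stage, so $|Z|\le(L+1)^k$.

The sets $C_z$ with $z\in Z$ cover $S_w$. To see this, follow a path inside $S_w$ backwards from $w$. Whenever it leaves the current set $C_z$, it reaches another member of $Z$. For each $z\in Z$ we have $G(o(z),4k)\subseteq G^+$, so (1) gives $\|C_z\|_{G^+}\le2\omega(z)\le2\omega(w)$. Summing over $Z$ proves part 2. ∎

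Next we define, in order of rounds, sets $\mathrm{use}(w)\subseteq S_w\setminus\{w\}$ and $\mathrm{arg}(w)\subseteq\partial S_w$. Mark all in-neighbours of $w$. Whenever a marked bit $h$ lies in $S_w$, mark all of $\mathrm{arg}(h)$. By Lemma 11(1), every marked bit lies in $S_w\cup\partial S_w$. The marked bits in $S_w$ form $\mathrm{use}(w)$, and the rest form $\mathrm{arg}(w)$.

The *table* $f_w:\{0,1\}^{\mathrm{arg}(w)}\to\{0,1\}$ is defined as follows. Given values for $\mathrm{arg}(w)$, evaluate the bits of $\mathrm{use}(w)$ from their tables in order of rounds. Then apply the next-bit function of $o(w)$. A table has bounded length, and on the true values of its arguments it gives the true value of $w$.

Finally, put $\mathrm{cl}(w)=\{w\}\cup\bigcup_{h\in\mathrm{arg}(w)}\mathrm{cl}(h)$. This set has at most $(L+1)^k$ members, and their tables determine the true value of $w$. By construction,
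$$\mathrm{use}(w)\cup\bigl(\mathrm{cl}(w)\setminus\{w\}\bigr)\subseteq\bigcup_{w'\to w}\mathrm{cl}(w').\tag{2}$$
It therefore suffices to give every listener of every bit $w$ the tables of $\mathrm{cl}(w)$. Each party can then compute its own tables and its transcript.

### C. Distributing the tables

Fix a bit $h$. For every $w=(u,e,i)$ with $h\in\mathrm{cl}(w)$, take the edges of $G$ that lead from $u$ to the other members of $e$, directed away from $u$. Give fragile edges length 1 and solid edges length $1/2$. Let $\mathcal T_h$ be a shortest-path tree from $o(h)$ in this directed graph.

By (2) and induction, if $h\in\mathrm{cl}(w)\cup\mathrm{use}(w)$, then
$$o(w)\text{ is at distance at most }i(w)-i(h)\text{ from the root of }\mathcal T_h.\tag{3}$$
Every vertex of $\mathcal T_h$ is at distance at most $k+1-i(h)$. In particular, its root paths have at most $2k$ edges.

The set $\mathrm{cl}(w)\setminus\{w\}$ depends only on the owner and round of $w$. Hence each party is an interior vertex, meaning neither root nor leaf, of boundedly many trees. Each port is also used by boundedly many trees.

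Each party $x'$ of $\mathcal T_h$ other than the root copies $f_h$ from a party above it. Classes in the following rule are those of $G(o(h),8k)$.

- **(a)** If the parent of $x'$ is a hub, the grandparent sends the table by an announcement.
- **(b)** Otherwise, if some vertex above $x'$ is in its class, the nearest such vertex $x$ sends the table by a protected transfer. The base path is the tree path.
- **(c)** Otherwise the parent sends the table over their fragile edge. We call this copy *exposed*.

In (b), $x$ is a party, since a hub is equivalent to its children.

The base paths have bounded congestion. Within one tree, an edge has at most $2k$ possible senders $x$ above it, and by Lemma 9 each accounts for at most $k^{2k}$ base paths through the edge. A fragile edge lies in boundedly many trees. If a solid edge lies on a base path, its party end is interior to that path, since otherwise the hub would be an interior vertex in the class of $x$. That party is interior to boundedly many trees. So Theorem 4 applies.

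We now have a computation with a local node for each table $f_h$ and a copy node at every other party of $\mathcal T_h$. By (3), each path has at most $k$ copy nodes. The *signature* of a path is the set of channels used by its exposed copies. It suffices to consider paths that start at a local node, since every path extends backwards to one.

**Lemma 12.** *These paths have at most $n^5$ different signatures.*

*Proof.* Let $\mathrm{sig}(h,u)$ be the signature of the sequence of copies that brings $f_h$ to $u$. Consider the classes of $G(o(h),8k)$. By (a) and (b), $\mathrm{sig}(h,u)=\mathrm{sig}(h,y)$, where $y$ is the highest vertex in the class of $u$ on its root path. So this signature is empty if $u$ is equivalent to $o(h)$. By Lemma 9, it takes at most $k^{2k}$ values as $u$ ranges over any one class.

Fix $w_*$ and let $G^+=G(o(w_*),6k)$. For every ancestor $h$ of $w_*$ we have $G^+\subseteq G(o(h),8k)$. The last two statements therefore also hold for the classes of $G^+$, which we use from now on.

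For an ancestor $w$ of $w_*$, let $\sigma(w)$ count the signatures of paths that end at the local node of $w$. Such a path visits tables $h_1,\dots,h_r=w$ with $h_j\in\mathrm{use}(h_{j+1})$. All of them lie in $S_w$ by Lemma 11(1).

Let $X$ be the class of $o(w)$. If every $h_j$ is owned in $X$, the signature is empty. Otherwise let $h$ be the last one owned in another class $Y$. The signature is then the union of one counted by $\sigma(h)$ and of $\mathrm{sig}(h,u)$ for some $u\in X$.

For fixed $X$ and $Y$, only boundedly many $h$ can occur. Indeed, $\mathcal T_h$ lies in $G^+$ and joins $Y$ to $X$. It must use one of a fixed set of fewer than $k$ fragile edges that separate them, and each such edge lies in boundedly many trees. Hence, for a bounded $B$,
$$\sigma(w)\le1+B\sum_Y\max\{\sigma(h):h\in S_w\setminus\{w\},\ o(h)\in Y\}.$$
Induction on rounds and Lemma 11(2) give
$$\sigma(w)\le\bigl(1+2B(L+1)^k\bigr)^{i(w)}\omega(w).$$
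By Lemma 10, $\sigma(w_*)$ is at most $n$ times a bounded quantity. There are at most $kn^3$ choices for the last table of a path and the party at which it ends. The lemma follows. ∎

### D. Proof of Theorem 1

Run the computation by Lemma 7 with $S=k$. Each step performs the announcements, protected transfers and exposed copies in turn, using Lemma 8 with $t'=t$ and Theorem 4. The total time is $O(kt)$ ticks.

There are at most $kn^3$ copy nodes. So all announcements and protected transfers succeed except with probability $n^{4-\Omega(A)}$.

If they all succeed and an output is wrong, then some signature has a bad event on one of its at most $k$ channels in $k$ different steps. Bad events in different steps are independent. By Lemma 12, this has probability at most
$$n^5\,2^{3k}\bigl(kq^{t/16}\bigr)^k\le n^{6-A/16}.$$
For large $A$ the total is at most $n^{-32}$, and Lemma 6 applies. ∎

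## VI. Constructing protected transfers

### A. Routes

A *route* is a sequence of channels, each starting at the party where the previous one ends. A trail in $G$ gives a route from its first party to its last party, in which a passage through a hub is one channel. Edge-disjoint trails give routes with no common channel.

Suppose that one bit is to be sent along each route of a family, in which repetitions are allowed. The family has *cost* at most $\kappa\ge1$, with constant $c$, if for every $t'\ge\kappa$ there is a protocol of $t'$ ticks with the following properties.

- It uses only the ports of these routes.
- Each route has at most $2^{ct'}$ *witnesses*, each a set of at least $t'/c$ slots on that route's own channels.
- A route delivers its bit unless all the slots of one of its witnesses are faulty.

A route thus has a bad event of probability at most $q^{t'/(2c)}$ that depends only on its own channels. In all our uses $c$ is an absolute constant, and we omit it. The next lemma is proved in Appendix B.

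**Lemma 13.**

1. *Consider families of cost at most $\kappa$, such that each port is used by at most $M$ of the families. Their union has cost $O(M\kappa)$.*
2. *Trails of length and congestion at most $\Lambda$ give routes of cost $O(\Lambda^3)$.*
3. *Let $C$ be a closed trail of length at most $\ell\le\log n$, divided into consecutive nonempty segments. For each segment, take the rest of $C$ in both directions. These routes have cost $O(\ell(\log^*n)^3)$.*

### B. Shortcuts

Put $g=\lceil(\log\log n)^2\rceil$. The next two lemmas find disjoint paths for all edges of a graph outside a sparse remainder.

**Lemma 14.** *The edges of any loopless graph $H$ can be split into $2k$ subgraphs of girth greater than $8g$ and a set $E_0$ with the following property. Each edge of $E_0$ has $k$ edge-disjoint paths between its ends, and all these paths together have length and congestion at most $(9g)^{k+1}$.*

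*Proof.* For each edge $e$, maintain a subgraph $H_e$ that initially consists of $e$. Call $e$ *open* if some set $F_e$ of fewer than $k$ edges separates its ends in $H_e$. Fix such a set for each open edge.

While there is a cycle $C$ of at most $8g$ open edges with $C\cap F_e=\{e\}$ for all $e\in C$, add $C$ to each of these $H_e$ and update the sets $F_e$. Apply Lemma 3 to the successive pairs $(C\setminus\{e\},F_e)$. It shows that each edge takes part in at most $\binom{8g+k}{k}\le(9g)^k$ cycles. So each $H_e$ has at most $(9g)^{k+1}$ edges, and each edge lies in at most that many $H_e$.

Let $E_0$ consist of the edges that are not open at the end. Menger's theorem in $H_e$ gives their paths.

Join each open edge $e$ to the other open edges of $F_e$. This relation has out-degree below $k$, so it has a proper colouring with $2k$ colours. No colour class contains a cycle of length at most $8g$, since that cycle could still be added. ∎

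**Lemma 15.** *Let $H$ have at most $n^3$ vertices and girth greater than $8g$, and let $D\ge2^{17}k^2$. There is a family of closed trails of length $O(1+\log n/\log D)$ such that:*

1. *any two trails share at most one edge;*
2. *each edge lies on at most $k$ trails;*
3. *the edges on fewer than $k$ trails contain no subgraph of minimum degree greater than $D$.*

The proof is in Appendix C. A *shortcut* between two vertices of $G$ is a set of $k$ edge-disjoint trails between them.

**Lemma 16.** *Let $\log^*n\le M\le\log\log\log n$. Consider nonempty paths in $G$ of length and congestion at most $M$. Suppose that each end of each path has one of $n^3$ labels, and that ends with the same label are at the same vertex. Then each path can be either given a shortcut between its ends or assigned to one of its two labels, so that:*

1. *each label is assigned at most $2^{M^9}$ paths;*
2. *the trails of all the shortcuts, in both directions, have cost at most $\log n/M$;*
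3. *each edge of $G$ is the first or last edge of at most $(\log n)^{1/10}$ of these trails.*

*Proof.* Colour the paths with $M^2$ colours so that paths of one colour are edge-disjoint. For each colour, form a graph $H$ whose vertices are the labels and whose edges are the paths. Edge-disjoint trails in $H$ give edge-disjoint trails in $G$.

Apply Lemma 14 to each $H$. This gives shortcuts for the edges of $E_0$. Over all colours, their length and congestion in $G$ are at most $M(9g)^{k+1}\le(\log n)^{1/20}$. By Lemma 13(2), their cost is $O((\log n)^{3/20})$.

Apply Lemma 15 with $D=2^{M^8}$ to each of the $2k$ remaining subgraphs. If an edge lies on $k$ closed trails, deleting it from them leaves a shortcut. In $G$, these closed trails have length $O(\log n/M^7)$, and each edge lies on at most $kM$ of them. By Lemma 13(3) and (1), the cost of these shortcuts is
$$O\!\left(kM\cdot\frac{\log n}{M^7}(\log^*n)^3\right)=O\!\left(\frac{\log n}{M^2}\right).$$
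Combining the two families gives part 2. An edge of a closed trail is an end edge of at most two of the trails cut from it, which gives part 3.

From the edges still without shortcuts in each subgraph, repeatedly delete a vertex of degree at most $D$ and assign its edges to it. A label receives at most $2kM^2D\le2^{M^9}$ paths. ∎

### C. Proof of Theorem 4

*Step 1: short paths that avoid any small cut.* Fix a demand $(x,x')$ and its ball. Let $F$ be a set of fewer than $k$ fragile edges. Deleting $F$ splits a breadth-first tree of the ball into at most $k$ pieces, each of diameter at most $16k$. Since $x$ and $x'$ remain connected, some path of length at most $K=17k^2$ joins them and avoids $F$.

Start with an empty family. While some such $F$ meets every path of the family, add a path of length at most $K$ that avoids it. By Lemma 3 this ends with boundedly many paths, and every such $F$ is avoided by one of them. Do this for every demand. The congestion of these paths may be large.

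*Step 2: removing the congestion.* Write each chosen path as a concatenation $Q_1Q_2Q_3$, initially with $Q_1$ and $Q_3$ empty. Call it *active* while $Q_2$ is nonempty and has no shortcut. Let $P$ be the base path of its demand. Then $Q_1\cup P\cup Q_3$ contains a path between the ends of $Q_2$, which we call the *return path*.

Let $M_0$ be a sufficiently large bounded number, and let $M_{j+1}=2^{M_j^{10}}$. We maintain that, before iteration $j$, the sets $Q_1\cup P\cup Q_3$ of all the chosen paths have congestion at most $M_j$.

In iteration $j$, label each end of each active return path by its vertex and the edge of $Q_2$ at that vertex. There are at most $2|E(G)|\le n^3$ labels. Apply Lemma 16 with $M=M_j$. If a return path gets a shortcut, that shortcut replaces $Q_2$. If it is assigned to a label, move the edge in that label from $Q_2$ to $Q_1$ or $Q_3$, as appropriate. Each edge is moved at most $2\cdot2^{M_j^9}$ times in this iteration, so the congestion bound is maintained.

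After $K$ iterations no path is active. Lemma 16 applies throughout, because
$$\log^*M_K\le2K+\log^*M_0\le\tfrac12\log^*n,$$
and so $M_K\le\log\log\log n$.

*Step 3: disjoint paths.* For each demand, form a graph from the edges of its parts $Q_1,Q_3$ and one new edge for each of its shortcuts. Fewer than $k$ fragile edges cannot separate $x$ from $x'$ in this graph. By max-flow min-cut, it contains $k$ paths from $x$ to $x'$, no two of which share a fragile edge. Their lengths are at most a bounded number $S$ that does not depend on $M_0$.

We send the message along each of these paths by Lemma 7, and $x'$ takes the majority. Each vertex of a path is hosted by a party. A party hosts itself. A hub is hosted by the party just before it on the solid edge by which the path enters, or on the first trail of the shortcut by which it enters.

Put $t'=\lceil t/S\rceil$. Each of the $3S$ steps takes $O(t')$ ticks and has three phases. For a path edge from $a$ to $b$ they are as follows.

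1. If $a$ is a hub, its host announces the message on that link.
2. If the edge is fragile, the message is sent by Lemma 8(1). If it is a shortcut, the message is sent along each of its $k$ trails. These two cases use separate ticks.
3. If the edge is a shortcut and $b$ is a hub, the last party of each trail announces what it received.

For a shortcut, the host of $b$ takes the majority of the $k$ versions. A solid edge into a hub needs no transmission, and a solid edge out of a hub is served by phase 1.

These phases fit in the time allowed. By Step 2 and Lemma 16(3), each port has at most $\sqrt{\log n}$ bits to send through Lemma 8. By Lemma 16(2) and Lemma 13(1), all the shortcut traffic has cost at most $B\log n/M_0$, where $B$ is bounded and does not depend on $M_0$. We choose $M_0$ so that this is at most $t'$. The total time is $O(St')=O(t)$.

*Step 4: the error probability.* There is an absolute constant $\gamma>0$ such that, in each step:

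- a fragile edge has a bad event of probability at most $q^{\gamma t'}$, which depends only on its own channel;
- a solid edge or shortcut has a bad event of probability at most $q^{\gamma kt'}$.

The second bound uses Lemma 8(2) and the independence of the $k$ trails of a shortcut.

A path fails only if it has bad events in $S$ steps. The probability that $S/2$ steps contain a bad event on some non-fragile edge of the $k$ paths is at most
$$2^{3S}\bigl(kSq^{\gamma kt'}\bigr)^{S/2}\le q^{\gamma kt/4}.$$
If this does not happen, each failed path has bad events on its own fragile edges in $S/2$ steps. For one path, this has probability at most $2^{3S}(Sq^{\gamma t'})^{S/2}\le q^{\gamma t/4}$. These events are independent for the $k$ paths. So the majority is wrong with probability at most
$$q^{\gamma kt/4}+2^kq^{\gamma kt/8}=n^{-\Omega(A)}.\qquad∎$$

## Appendix A: Proof of Lemma 5

Pad $\pi$ with zeros after round $R$. Each party keeps a stack, initially empty. Entry $i$ records the bits it heard in round $i-1$ and the bits it sends in round $i$. On each link, the party describes its moves as push 0, push 1, pop or stay. It sends this sequence, preceded by one stay, under a tree code.

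In each step, a party sends its next symbol and decodes the incoming sequences by minimum distance, ignoring pops from empty stacks. From the decoded stacks it computes the *target* stack prescribed by $\pi$, which is one entry longer than the shortest of them. A party that listens to nobody has the infinite correct stack as its target. If its stack is a proper prefix of the target, the party pushes the next entry. If the two are equal it stays, and otherwise it pops.

For a stack of length $l$ whose longest correct prefix has length $a$, let $\Phi=2a-l$. Every move changes $\Phi$ by at most one. Moreover,
$$\Phi_{\rm new}\ge\min(\Phi_{\rm old}+1,\Phi_{\rm target}).$$
Indeed, $\Phi$ decreases in only two cases. If a correct stack is popped, the target's correct prefix is no longer than the new stack. If a push gives an incorrect stack, that stack is a prefix of the target and has the same correct prefix.

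If all decodings are correct, the target has length $1+\min_jl_j$ and a correct prefix of length at least $1+\min_ja_j$, where $j$ ranges over the parties listened to. Thus $\Phi_{\rm target}\ge1+\min_j\Phi_j$.

By induction, each party is the end of a sequence $u_1,\dots,u_T$ with the following properties. Each $u_{r+1}$ equals or listens to $u_r$. The final potential is at least $T-2e$, where $e$ counts the steps $r$ in which $u_r$ decodes wrongly. A wrong output implies $\Phi<R+1\le T/2$, and hence $e>T/4$.

By Lemma 2, a wrong decoding at step $r$ gives an interval of steps ending at $r$, in at least a quarter of which $u_r$ received a wrong symbol. Take the interval of the last wrong decoding along the sequence, then that of the last wrong decoding before this interval, and so on. These intervals are disjoint and have total length greater than $T/4$. They give a witness of size at least $T/16$.

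The witness is determined by the sequence, the right ends of the intervals and the chosen steps. There are at most $(\Delta+1)^T4^T$ choices. ∎

## Appendix B: Proof of Lemma 13

We establish three rules. Each multiplies the constant $c$ by at most an absolute factor. The rules are nested to an absolute depth throughout the paper.

*Bus rule: $O(\ell)$ copies of a route with at most $\ell$ channels and distinct ports have cost $O(\ell)$.*

Without noise, the bits can be forwarded one after another in $O(\ell)$ ticks. Apply Lemma 5 with $\Delta=1$, treating the positions on the route as parties, and use $T=\Theta(t')$ steps. For each pair in a witness of that lemma, choose a faulty slot among the constantly many that carry the symbol. This gives $2^{O(t')}$ witnesses of size $\Omega(t')$.

*Parallel rule: part 1 of the lemma.*

Divide time into blocks of $b=O(M)$ ticks. In each block, a port encodes one bit for each of its families by Lemma 1. Each family runs its protocol for $\lfloor t'/b\rfloor$ emulated ticks. An emulated slot is faulty if at least $b/8$ slots of its block are faulty on that channel.

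We may trim the old witnesses to size at most $\lfloor t'/b\rfloor$. Replace each of their slots by a set of $\lceil b/8\rceil$ slots of its block, in all possible ways. The new witnesses have size $\Omega(t'/c)$, and their number grows by a factor of at most $2^{t'}$.

*Series rule: suppose that each route is a concatenation of at most $S$ members of a family of cost $\kappa$, and that no member is used twice. Then the concatenations have cost $O(S^2\kappa)$.*

Use Lemma 7 with steps of $t''=\lfloor t'/(3S)\rfloor$ ticks. A state has $O(S)$ bits, so the parallel rule implements one step. If a bit is lost, then in each of $S$ steps one of the $O(S^2)$ routes that serve it fails. Take the union of one witness from each of these steps. It has size $\Omega(t'/c)$, and there are at most $2^{3S}\bigl(O(S^2)2^{O(ct'')}\bigr)^S=2^{O(ct')}$ choices.

*Part 2.* A single channel has cost $O(1)$. The parallel rule gives cost $O(\Lambda)$ for all occurrences of channels on the routes, and the series rule gives $O(\Lambda^3)$.

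*Part 3.* By the parallel rule we may treat one direction at a time. Traverse $C$ twice, so that each route is an interval of a sequence of at most $2\ell$ channels. Each port occurs at most twice in the sequence, and each position is an end of $O(1)$ routes. Let $\ell'=O(\ell)$ be a power of two that bounds the length of the sequence.

Decompose each route into maximal dyadic intervals. Their lengths first increase and then decrease. Say that an interval of length $\ell'2^{-b}$ has *level* $b$. A route that uses it has an end in its dyadic parent, so $O(\ell'2^{-b})$ routes use it. By the bus rule, these copies have cost $O(\ell'2^{-b})$.

Put $b_0=0$, $b_1=12$, and $b_{j+1}=\lfloor2^{b_j/3}\rfloor$ for $j\ge1$. Group $j$ consists of the levels in $[b_j,b_{j+1})$. There are $O(\log^*n)$ groups. Within a route, the intervals of group $j$ form at most two runs, each of at most $b_{j+1}$ intervals. By the parallel and series rules, all runs of group $j$ together have cost
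$$O\bigl(b_{j+1}^3\,\ell'2^{-b_j}\bigr)=O(\ell).$$
Each route is a concatenation of $O(\log^*n)$ runs. Applying the parallel and series rules once more gives $O(\ell(\log^*n)^3)$. ∎

## Appendix C: Proof of Lemma 15

Put $\theta=\sqrt{D/2}\ge256k$ and $\ell=6+6\log n/\log\theta$, so that $\ell\le\log n$. Distances and balls are taken in $H$. By the girth assumption, a non-backtracking walk of length at most $4g$ is a shortest path, and it is the only such walk between its ends.

We choose the closed trails greedily, and call those already chosen *old*. A non-backtracking walk $v_0,\dots,v_s$ is *good* if

- no two of its edges lie on a common old trail, and
- $\mathrm{dist}(v_i,v_j)>g$ whenever $j-i>2g$.

A good walk is a path, and its subwalks are good. Each chosen trail will be the union of two walks of length at most $\ell/2$ that were good when it was chosen. This implies that
$$\text{an old trail has at most }2^{r+2}\text{ vertices in any ball of radius }r.\tag{4}$$
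For $r\le g/2$, two vertices of a good walk that lie in the ball are at most $2g$ positions apart, and hence at most $2r$ positions apart. The trail then has at most $4r+2$ vertices there. For $r>g/2$ we use $\ell\le2^r$.

Suppose that the edges on fewer than $k$ old trails contain a subgraph $H'$ of minimum degree greater than $D$. It suffices to find a new trail of the above form in $H'$ that shares at most one edge with each old trail.

*There are many good walks.* For each directed edge of $H'$, designate $D$ non-backtracking continuations. Fix a first edge, and let $W_s$ count the good walks of length $s$ that start with it and use designated continuations. We prove by induction that $W_{s+1}\ge(D/2)W_s$ for $s<\ell/2$. Of the $DW_s$ extensions, two kinds can fail to be good.

In the first kind, the new edge shares an old trail with the edge $j\le2g$ places before it. Such an extension is determined by its prefix of length $s+1-j$ and its last vertex. By (4), there are at most $k2^{j+2}$ choices for that vertex. By induction, the number of these extensions is at most
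$$\sum_{j\ge1}k2^{j+2}(2/D)^{j-1}W_s\le16kW_s.$$

In the second kind, the violation involves a vertex or edge more than $2g$ places back. The last vertex is then within distance $g$ of one of at most $2k\ell^2$ vertices determined by the prefix of length $s+1-2g$. Two continuations of this prefix that end within distance $g$ of the same vertex agree in their first $g$ steps, by the girth assumption. The number of these extensions is thus at most
$$2k\ell^2D^g(2/D)^{2g-1}W_s=4k\ell^2(4/D)^{g-1}W_s\le W_s.$$
Since $D-16k-1\ge D/2$, the induction is complete.

*Some of them are well spread.* Let $N_s$ be the largest number of good walks of length $s$ in $H'$ between two given vertices, and put $\beta(s)=\max(1,\theta^{s-2g})$. For $s\le4g$ we have $N_s\le1$. For $s=\lfloor\ell/2\rfloor$ we have $N_s\ge\theta^{2s-2}/n^3>\beta(s)$.

Take the least $s$ with $N_s>\beta(s)$, and a family of $N_s$ good walks from a vertex $a$ to a vertex $b$. Then $4g<s\le\ell/2$. For a uniformly random member of the family, any vertex $z$ and any $0<i<s$,
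$$\Pr[v_i=z]\le\frac{\beta(i)\beta(s-i)}{\beta(s)}=\theta^{-\min(i,\,s-i,\,2g)}.\tag{5}$$

*Two of them form a new trail.* Choose two members independently. Say that two edges *clash* if they are equal or lie on a common old trail. The *depth* of edge position $i$ is $\min(i,s+1-i)$.

Consider one position in each walk, and let $r$ be the larger of their depths. Condition on the walk with the smaller depth, breaking ties arbitrarily. If $r\le2g$, the edge of the other walk has an end exactly $r$ steps from $a$ or from $b$. By (4) and (5), the two edges clash with probability at most $k2^{r+2}\theta^{-r}$. There are at most $8r$ pairs of positions with this value of $r$. If $r>2g$, the probability is at most $k\ell\theta^{-2g}$.

The expected number of clashes is therefore at most
$$32k\sum_{r\ge1}r(2/\theta)^r+k\ell^3\theta^{-2g}\le\frac{128k}{\theta}+o(1)<1.$$
So some pair of walks has no clash. Their union is a closed trail of length at most $\ell$ that shares at most one edge with each old trail. We add it and continue until no subgraph $H'$ remains. ∎
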